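# A tight conditional cubic lower bound for the minimal covering trade-off curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

An undesirable facility is to be placed in a fixed polygonal region among $n$ population points of equal weight. The trade-off curve between its radius of influence and the covered population has at most $n$ steps, yet the known method needs $O(n^3)$ time to find them. We prove that an $O(n^{3-\varepsilon})$ method would solve Max-SAT on $\nu$ variables, with polynomially many clauses of unrestricted length, in time $O(2^{(1-\varepsilon/6)\nu})$. The exponent 3 is therefore optimal under the hypothesis that Max-SAT admits no such speed-up. To our knowledge this hypothesis is unaffected by the recent refutations of the 3SUM and exponential time hypotheses. Under the same hypothesis, optimising a single linear utility of the two criteria also has exponent 3. The exponent of the curve is then exactly 2 on a planar network, and $d+1$ for a full-dimensional polyhedral region in $\mathbb R^d$.

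*Keywords:* Undesirable facility location; Bicriterion covering problem; Trade-off curve; Conditional lower bound; Pythagorean triples; Parity-check codes

## 1. Introduction

The siting of a noxious facility involves two conflicting aims: a large protective radius, and few people within it. Plastria and Carrizosa (1999) argued that the decision maker should see the whole trade-off between them. For $n$ population points and a fixed polygonal region they constructed the trade-off curve in $O(n^3\log n)$ time, and in $O(n^3)$ time for equal weights or on a network. They stressed that realistic data have large $n$, and called the cubic cost unavoidable, without proof.

For arbitrary weights the size of the output justifies this (Proposition 12). For equal weights it does not, since the curve then consists of only $n$ numbers. Each of them can be found in roughly quadratic time, and consecutive ones solve almost the same problem. One would expect them to share much of the work. We show that, under a weak hypothesis on satisfiability, they cannot. The paper has three aims:

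- to reduce the *minimisation of Boolean polynomials of almost linear degree* to the equally weighted location problem, with arbitrarily small loss in the exponent;
- to deduce *conditional lower bounds* for the curve, for linear utilities and for interactive sensitivity analysis;
- to *match the exponent* of the curve by algorithms, for regions in every fixed dimension and for planar networks.

The earlier hardness results known to us concern a single radius. Aronov and Har-Peled (2008) proved that finding a deepest point among disks is 3SUM-hard in the sense of Gajentaan and Overmars (1995). Petručeņa (2026) places a unit ball of maximum coverage in $\mathbb R^d$ in $O(n^d)$ time, and reduces the detection of $d+1$ points on a hyperplane to this problem. In the plane such results support at most the exponent 2. We know of no earlier superquadratic bound, conditional or not, for the equally weighted curve.

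The hypothesis has to be chosen with care, because several standard ones have just been refuted. Alman and Vassilevska Williams (2026) solved 3SUM in truly subquadratic time; see Fischer (2026a) on geometric hardness beyond 3SUM. Preprints by OpenAI and Anthropic solve $k$-SAT on $\nu$ variables in time $2^{o(\nu)}$ for every fixed $k$ (see MIT Hardness Group et al., 2026). Max-$k$-SAT can be solved in time $2^{(1-\varepsilon_k)\nu}$, with $\varepsilon_k>0$ depending on $k$ (Alman et al., 2026; Fischer, 2026b; for $k=3$ also Chan et al., 2026). We therefore start from a far more general problem, in which one constraint may involve on the order of $\nu/\log\nu$ variables.

The main difficulty is to make the radius carry as much information as each coordinate of the site. Consider a very large disk with centre $x$ and radius $R+\rho$. Its coverage of the points on a ray with unit direction $u$ depends essentially on $\rho+\langle u,x\rangle$ alone. We store truth values in the residues of $\rho,x_1,x_2$ modulo many primes, a device going back to Stockmeyer and Meyer (1973). Since $\|u\|=1$, the only integer linear forms available for reading them are Pythagorean triples. Modulo an odd prime $p$ these have only $p+1$ directions. Sums of functions of such forms thus span $O(p^2)$ dimensions, whereas the functions of three residues span $p^3$. We overcome this with a sparse error-correcting code, which lets one ray recover at other primes what it cannot read at $p$.

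Section 2 states the problem and the main theorem, and Section 3 draws the consequences. Sections 4–6 contain the proof. Section 7 gives the matching algorithms, and Section 8 discusses extensions and open questions.

## 2. Problem statement and scope

Fix $d\ge2$. Let $A\subset\mathbb R^d$ consist of $n$ distinct points, all of weight 1 unless stated otherwise. The *ball* $(x,r)$ has coverage

$$\operatorname{cov}(x,r)=|\{a\in A:\|a-x\|<r\}|.$$

For weighted points the cardinality is replaced by the total weight. The site $x$ must lie in a feasible set $S$, for which we assume the following throughout.

**Assumption 1.** $S$ is a fixed finite union of simplices with rational vertices. Either $\dim S=d$ (a *region*), or $d=2$ and $\dim S=1$ (a *planar network*).

We write
$$m=\dim S+1,$$
so that $m=3$ for a planar region and $m=2$ for a planar network. Constants may depend on $d$ and $S$, and logarithms are binary.

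A feasible ball is *efficient* if no feasible ball has radius at least as large and coverage at least as small, with one inequality strict. The *trade-off curve* is the list of pairs (radius, coverage) of efficient balls. For unit weights it is equivalent to the list

$$r_k=\max\{r: x\in S,\ \operatorname{cov}(x,r)\le k\},\qquad 0\le k<n.$$

Finding one $r_k$ is a *largest circle problem*. Finding $\min_{x\in S}\operatorname{cov}(x,r)$ for one $r$ is a *minimal covering problem*. For a rate $\lambda>0$, the *linear utility problem* asks for

$$U(\lambda)=\min\{\operatorname{cov}(x,r)-\lambda r: x\in S,\ r\ge0,\ \operatorname{cov}(x,r)<n\}=\min_k\,(k-\lambda r_k).\tag{1}$$

This is the best weighted sum of the two criteria over all efficient balls.

Radii and rates are represented by their squares. The lower bounds concern rational inputs with $O(\log n)$ bits per number, on a word RAM, and allow randomisation with bounded error. The upper bounds count arithmetic operations and comparisons.

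For $\delta>0$ let PO($\delta$) be the following problem.

> Given a multilinear polynomial $P$ in $\nu$ variables, of degree at most $\delta\nu/\log\nu$ and with integer coefficients of absolute value at most $2^{\delta\nu}$, find its minimum $P^*$ on $\{0,1\}^\nu$.

Such a polynomial has $2^{o(\nu)}$ monomials, so enumeration takes time $2^{\nu+o(\nu)}$.

**Hypothesis 2.** There are no $\delta,\varepsilon>0$ for which PO($\delta$) can be solved in time $O(2^{(1-\varepsilon)\nu})$.

The next lemma shows that this follows from the corresponding hypothesis for Max-SAT with unrestricted clause length, a problem used as a source of hardness by e.g. Abboud et al. (2015). The proof is the standard Chebyshev approximation of a disjunction (cf. Nisan and Szegedy, 1994).

**Lemma 3.** *If PO($\delta$) can be solved in time $O(2^{(1-\varepsilon)\nu})$ for some $\delta>0$ and $0<\varepsilon<1$, then so can Max-SAT with at most $2^{\nu^{1/3}}$ clauses of arbitrary length.*

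**Proof.** Let there be $\mu$ clauses. We may assume that no clause contains a variable twice. The number $j\in\{0,\dots,\nu\}$ of true literals of a clause is an affine function of the variables. With $T_D$ the Chebyshev polynomial of degree $D$, put
$$F(j)=\nu^DT_D\bigl(1+(1-j)/\nu\bigr).$$
This polynomial has integer coefficients. It satisfies $|F(j)|\le\nu^D$ for $1\le j\le\nu$, and $F(0)\ge\frac12\nu^D(1+\sqrt{2/\nu})^D$. Hence $F(0)\ge4\mu\nu^D$ for some $D=O(\nu^{5/6})$.

Let $P$ be the multilinear form of the sum of $F(j)$ over all clauses. Then $P/F(0)$ is within $1/4$ of the number of violated clauses. The coefficients of $P$, and the time to compute them, are bounded by $\mu\nu^{O(D)}=2^{o(\nu)}$. Thus $P$ is an instance of PO($\delta$) for large $\nu$. □

In particular, refuting Hypothesis 2 requires one $\varepsilon>0$ that works for Max-$k$-SAT for all $k$ at once. The algorithms cited in Section 1 do not provide this, and we know of none that does. The hypothesis is nevertheless unproved. Our main theorem is a reduction and does not depend on it.

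**Theorem 4.** *Let $S$ satisfy Assumption 1. For every $\gamma>0$ there is a $\delta>0$ with the following property. From any instance $P$ of PO($\delta$) with $\nu$ sufficiently large, one can construct in deterministic time $O(2^{(1/m+\gamma)\nu})$*

- *a set $A$ of $n\le2^{(1/m+\gamma)\nu}$ distinct points of weight 1,*
- *a rate $\lambda$ and a list of at most $n$ radii,*
- *an integer $C$,*

*such that*
$$P^*-\tfrac12\ \le\ U(\lambda)-C\ \le\ P^*.\tag{2}$$
*Moreover, some feasible ball $(x,r)$ with $r$ in the list and coverage less than $n$ satisfies $\operatorname{cov}(x,r)-\lambda r-C=P^*$. The coordinates, the rate and the listed radii have $O(\log n)$ bits each.*

## 3. Applications

We first show what Theorem 4 means for the usual ways of handling the bicriteria problem. In this section $0<\varepsilon\le1$.

### 3.1. Utility functions

**Corollary 5.** *Suppose that $U(\lambda)$ can be computed to within $1/5$ in time $O(n^{m-\varepsilon})$. Then PO($\delta$), for some $\delta>0$, and Max-SAT with at most $2^{\nu^{1/3}}$ clauses can both be solved in time $O(2^{(1-\varepsilon/(2m))\nu})$.*

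**Proof.** Apply Theorem 4 with $\gamma=\varepsilon/(3m^2)$. By (2), the approximation determines the integer $P^*$. Since $m-\varepsilon\ge1$ and
$$(1/m+\gamma)(m-\varepsilon)\le1-\frac{2\varepsilon}{3m},$$
the time bound holds, even with additional factors polynomial in $\nu$. Lemma 3 gives the statement on Max-SAT. □

In the plane, fixing the radius leaves a problem of nearly quadratic complexity. Under Hypothesis 2, fixing a rate of exchange between the criteria instead leaves the exponent at 3, although only one number is asked for.

### 3.2. The trade-off curve

**Corollary 6.** *If the trade-off curve for unit weights can be computed in time $O(n^{m-\varepsilon})$, then the conclusions of Corollary 5 hold. Under Hypothesis 2 its optimal exponent is therefore exactly $m$: it is 3 for a planar region, 2 for a planar network and $d+1$ for a region in $\mathbb R^d$.*

**Proof.** By (1), the curve gives $U(\lambda)$ to the required accuracy in time $n\log^{O(1)}n$. The upper bounds are those of Theorem 11. □

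The reduction has consequences even at degree 3. A planar algorithm with exponent $2.88$ would solve Max-3-SAT in time $O(2^{(0.96+\gamma)\nu})$ for every $\gamma>0$. This would improve on the bound $O(2^{0.9601\nu})$ of Bringmann and Gorbachev (2026).

### 3.3. Minimal covering and largest circle queries

For unit weights, Plastria and Carrizosa answer both kinds of query in $O(\log n)$ time after $O(n^3)$ preprocessing. Without preprocessing, a planar minimal covering problem takes $O(n^2\log n)$ time by sweeping a circle about each point (cf. Drezner and Wesolowsky, 1994). Under our hypothesis, no compromise improves both the preprocessing exponent 3 and the query exponent 2.

**Corollary 7.** *Under Hypothesis 2, no data structure built in time $O(n^{m-\varepsilon})$ answers minimal covering queries in time $O(n^{m-1-\varepsilon})$. The same holds for largest circle queries.*

**Proof.** The curve is obtained from $n$ largest circle queries, so Corollary 6 applies. For minimal covering, query each radius $r$ in the list of Theorem 4, and call the answer $f(r)$. The minimum of $f(r)-\lambda r-C$ over those $r$ with $f(r)<n$ lies in $[P^*-\frac12,P^*]$. Conclude as in Corollary 5. Errors of a randomised structure are controlled by $O(\log n)$ independent repetitions. □

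## 4. Pythagorean directions

Write $y=(x,\rho)\in\mathbb R^d\times\mathbb R$. Call $v\in\mathbb Z^d\setminus\{0\}$ *Pythagorean* if $\|v\|$ is an integer, and associate with it the integer linear form
$$\ell_v(y)=\|v\|\rho+\langle v,x\rangle.$$
The unit vectors $-e_d,e_1,\dots,e_{m-1}$ give the $m$ *basic forms*
$$L_0(y)=\rho-x_d,\qquad L_i(y)=\rho+x_i\quad(1\le i<m).$$
One Pythagorean vector can imitate different basic forms at different primes.

**Lemma 8.** *Let $\Pi$ be a finite set of odd primes with product $q$, and let $\chi:\Pi\to\{0,\dots,m-1\}$. One can compute in polynomial time a Pythagorean vector $v$ with $\|v\|\le dq^2$ and numbers $s_p\in\{1,2\}$ such that, coefficient by coefficient,*
$$\ell_v\equiv s_pL_{\chi(p)}\pmod p\qquad\text{for all }p\in\Pi.$$

**Proof.** For $u=(u_2,\dots,u_d)\in\mathbb Z^{d-1}$, the vector
$$v(u)=(1-\|u\|^2,2u_2,\dots,2u_d)$$
has norm $1+\|u\|^2$. All coefficients of $\ell_{v(u)}$ are thus integer polynomials in $u$. The choice $u=0$ gives $L_1$. For $2\le i<m$, the choice $u_i=1$ with all other entries zero gives $2L_i$. The choice $u_d=-1$ with all other entries zero gives $2L_0$.

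By the Chinese remainder theorem some $u\in\{0,\dots,q-1\}^{d-1}$ is congruent, modulo each $p\in\Pi$, to the choice belonging to $\chi(p)$. Take $v=v(u)$. □

As an example, let $d=2$ and $u=6$. Then $v=(-35,12)$ and $\ell_v=37\rho-35x_1+12x_2$. This form equals $\rho+x_1$ modulo 3, $2(\rho+x_2)$ modulo 5, and $2(\rho-x_2)$ modulo 7.

## 5. Encoding the polynomial

Lemma 8 reads one basic form per prime, but a monomial may need all $m$ of them at the same prime. We therefore store the data so that any small set of positions can be recovered from $m$ disjoint small sets. This is the idea of the batch codes of Ishai et al. (2004). The low-density parity-check codes of Gallager (1962) suffice here, and we include a construction for completeness.

**Lemma 9.** *For every $\kappa\in(0,\frac12)$ there are $\theta>0$ and an integer $b$ such that, for all large $N$, one can construct in time $2^{O(N)}$ a subspace $\mathcal C\subset\mathbb F_2^N$ of dimension at least $(1-\kappa)N$ with the following property. Given a set $E$ of at most $\theta N$ positions, one can find in polynomial time a set $E'$ disjoint from $E$, with $|E'|\le b|E|$, and a linear map that sends $z|_{E'}$ to $z|_E$ for every $z\in\mathcal C$.*

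**Proof.** Choose $\theta\in(0,\frac12)$ with $2\operatorname{ent}(\theta)+\theta<\kappa$, where $\operatorname{ent}$ is the binary entropy. Choose $b$ with $(1-\theta)^b\le\frac13$. Call a vector *light* if its weight is at most $\theta N/2$, and *medium* if its weight lies in $(\theta N/2,\theta N]$. There are at most $2^{\operatorname{ent}(\theta)N}$ medium vectors.

A sum of $b$ independent uniformly random unit vectors is orthogonal to a given vector of weight $j$ with probability $\frac12(1+(1-2j/N)^b)$. For a medium vector this is at most $\frac23$. So, for any set of medium vectors, one of the $N^b$ possible sums is orthogonal to at most two thirds of them. Choosing such sums greedily as rows, we obtain a matrix with at most $2\operatorname{ent}(\theta)N+1$ rows and no medium vector in its kernel.

The light vectors in this kernel form a subspace, since the sum of two of them has weight at most $\theta N$ and is not medium. Each position in the support of this subspace equals 1 in half of its vectors, so the support has at most $\theta N$ positions. Add a unit row for each of them, and let $\mathcal C$ be the new kernel. For large $N$ there are at most $\kappa N$ rows, each with at most $b$ ones. No nonzero vector of $\mathcal C$ has weight at most $\theta N$.

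If $|E|\le\theta N$, the columns in $E$ are therefore independent. Choose $|E|$ rows that form a regular submatrix on these columns, and let $E'$ consist of the positions outside $E$ occurring in those rows. The chosen equations express $z|_E$ in terms of $z|_{E'}$. □

Now consider an instance $P$ of PO($\delta$). Replace each monomial $-a\prod\xi_i$ with $a>0$ by $a(1-\prod\xi_i)$, and drop the constant term. This changes $P$ by a known integer, which can be absorbed in the constant $C$ of Theorem 4. So we may assume
$$P=P_1+\dots+P_M,\qquad M=2^{o(\nu)},$$
where each $P_j$ is nonnegative, integer-valued and depends on at most $k=\delta\nu/\log\nu$ variables. Put $\Gamma=1+\sum_j\max P_j$. Then $0\le P^*<\Gamma\le2^{\delta\nu+o(\nu)}$.

**Lemma 10.** *For every $\gamma_0>0$ there is a $\delta\in(0,\gamma_0]$ such that, for large $\nu$, one can compute from $P$ in time $2^{o(\nu)}$*

- *a positive integer $Q\le2^{(1/m+\gamma_0)\nu}$;*
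- *a list of $J=2M+2d$ Pythagorean vectors $v_j$, arranged in opposite pairs, whose largest norm $c$ is at most $2^{\gamma_0\nu}$;*
- *descriptions of functions $g_j:\mathbb Z\to\{0,\dots,\Gamma\}$ that can be evaluated in polynomial time.*

*With $\ell_j=\ell_{v_j}$ and $\eta_0=1/(3(d+2)c)$, they have the following properties.*

(i) *Some integer point $y=(x,\rho)$ with $x\in[0,Q)^{m-1}\times\{0\}^{d-m+1}$ and $0\le\rho<Q$ satisfies $\sum_jg_j(\ell_j(y))=P^*$.*

(ii) *If $y\in\mathbb R^{d+1}$ and integers $\tau_j$ satisfy $|\tau_j-\ell_j(y)|\le\eta_0$ for all $j$, then $\sum_jg_j(\tau_j)\ge P^*$.*

**Proof.** *Storage.* Choose $\kappa\in(0,\frac12)$ with $1/((1-\kappa)m)<1/m+\gamma_0$. Put
$$\beta=\lceil\log\nu\rceil,\qquad N=\left\lceil\frac{\nu}{(1-\kappa)m\beta}\right\rceil\le\frac\nu\beta+1,$$
and take $\theta,b,\mathcal C$ from Lemma 9. By the prime number theorem there are $(1+o(1))2^\beta/(\beta\ln2)$ primes between $2^\beta$ and $2^{\beta+1}$, which exceeds $N$ for large $\nu$. Choose $N$ of them, $p_1,\dots,p_N$, and let $Q$ be their product. Then $Q\le2^{(\beta+1)N}\le2^{(1/m+\gamma_0)\nu}$.

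Since $p_t$ is odd, each $\tau\in\frac12\mathbb Z$ has a residue in $\{0,\dots,p_t-1\}$. Let $z(\tau)\in(\mathbb F_2^\beta)^N$ be the word whose $t$th symbol consists of the last $\beta$ binary digits of this residue. Every word equals $z(\tau)$ for some integer $\tau$, and $z(\tau)$ depends only on $\tau$ modulo $Q$.

A word is a *codeword* if each of its $\beta$ binary components lies in $\mathcal C$. Call $y\in(\frac12\mathbb Z)^{d+1}$ *valid* if the $m$ words $z(L_i(y))$ are codewords.

Choose a set $I$ of positions such that restriction to $I$ maps $\mathcal C$ bijectively onto $\mathbb F_2^I$. Together the $m$ words have $m\beta|I|\ge\nu$ bits at positions in $I$. Assign the $\nu$ variables to distinct such bits. Each valid $y$ then defines an assignment $\xi(y)$.

Conversely, every assignment extends to $m$ codewords. Consider the basic forms as functions of $\rho,x_1,\dots,x_{m-1}$, with any remaining coordinate set to zero. Their determinant is $\pm2$ for a region and $\pm1$ for a network, so they can be given arbitrary values modulo $Q$. Hence every assignment equals $\xi(y)$ for a valid integer point in the range stated in (i).

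*One direction for each term.* Fix $j\le M$. Let $E_0$ be the set of positions at which the variables of $P_j$ are stored, in any of the $m$ words. In the notation of Lemma 9 define
$$E_i=(E_0\cup\dots\cup E_{i-1})',\qquad 1\le i<m.$$
By induction $|E_0\cup\dots\cup E_i|\le(b+1)^ik$. Choose $\delta$ so small that
$$(b+1)^{m-1}\delta\le\min\{\theta/(2m),\ \gamma_0/5\}.$$
For large $\nu$ we have $\beta+1\le2\log\nu$. All these unions then have at most $\theta N$ elements, so the definition is legitimate. The sets $E_i$ are pairwise disjoint, and the restriction of a codeword to any one of them determines its restriction to $E_0$.

Apply Lemma 8 with $\chi(p_t)=i$ for $t\in E_i$, and call the resulting vector $v_j$. The primes involved have product at most $2^{2\gamma_0\nu/5}$, so $\|v_j\|\le2^{\gamma_0\nu}$ for large $\nu$. For valid $y$, the value $P_j(\xi(y))$ can be computed from the single number $\ell_j(y)$:

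1. For each $i$ and each $t\in E_i$, divide the number by $s_{p_t}$ modulo $p_t$. This gives $L_i(y)$ modulo $p_t$, and so the word $z(L_i(y))$ on $E_i$.
2. Apply the linear maps of Lemma 9 to obtain all $m$ words on $E_0$.
3. Read off the variables of $P_j$ and evaluate it.

These steps can be applied to any integer $\tau$. Define $g_j(\tau)$ as their result.

*The remaining directions.* Add the vectors $-v_j$ for $j\le M$, with the zero function. Add also $\pm e_1,\dots,\pm e_d$. For the $m$ of these that give the basic forms, let the function be $0$ if $z(\tau)$ is a codeword and $\Gamma$ otherwise. For the others let it be zero. If $y\in(\frac12\mathbb Z)^{d+1}$ and all $\ell_j(y)$ are integers, we now have
$$\sum_jg_j(\ell_j(y))\ \begin{cases}=P(\xi(y))&\text{if $y$ is valid,}\\ \ge\Gamma&\text{otherwise.}\end{cases}\tag{3}$$
An optimal assignment gives (i).

*Rounding.* In the situation of (ii), let $\tau_i^\pm$ be the integers belonging to $\pm e_i$. Define $y^*=(x^*,\rho^*)$ by
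$$\rho^*=\tfrac12(\tau_1^++\tau_1^-),\qquad x_i^*=\tfrac12(\tau_i^+-\tau_i^-).$$
Each coordinate of $y^*$ is within $\eta_0$ of the corresponding coordinate of $y$. Hence
$$|\tau_j-\ell_j(y^*)|\le\eta_0+(d+1)c\,\eta_0<\tfrac12.$$
Both numbers lie in $\frac12\mathbb Z$, so $\tau_j=\ell_j(y^*)$ for all $j$. Now (3), applied to $y^*$, gives (ii). □

## 6. The basic construction

Coverage can only grow along a ray, whereas the functions $g_j$ oscillate. We therefore add a steep linear function to each $g_j$. Over opposite rays the added terms cancel in $x$ and leave a multiple of the radius. The resulting staircases also penalise every ball for which some $\ell_j(y)$ is far from an integer. Large balls serve as approximate halfspaces, as in Aronov and Har-Peled (2008).

**Proof of Theorem 4.** Apply Lemma 10 with $\gamma_0=\gamma/5$.

*Normalisation.* By Assumption 1, a fixed similarity with rational coefficients maps $S$ onto a set containing $[0,1]^{m-1}\times\{0\}^{d-m+1}$. For a network, this similarity turns one segment onto the first axis. After a further dilation by $Q$ we may assume
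$$[0,Q]^{m-1}\times\{0\}^{d-m+1}\ \subset\ S\ \subset\ \{x:\|x\|\le\sigma Q\},$$
where $\sigma\ge1$ is a constant integer. Undoing these maps at the end preserves coverage. It multiplies radii and divides $\lambda$ by a number whose square is rational.

Put $c_j=\|v_j\|$ and
$$H=(\sigma+1)Q,\qquad K=\frac{\Gamma}{\eta_0},\qquad\eta=\frac1{4JK},\qquad R=\frac{cH^2}{\eta},$$
$$\lambda=K\sum_jc_j,\qquad C=\lambda(H-R).$$
All of these except $\eta$ are integers, and $2\eta\le\eta_0<1$. The listed radii are $R,R+1,\dots,R+Q-1$.

*The population.* Define
$$G_j(\tau)=K(\tau+c_jH)+g_j(\tau),\qquad\tau\in\mathbb Z.$$
Since $K>\Gamma$, this function is strictly increasing, and it is negative exactly for $\tau<-c_jH$. Let
$$h_j(\tau)=\begin{cases}0&\text{if }\tau<-c_jH,\\ G_j(\tau)&\text{if }|\tau|\le c_jH,\\ G_j(3c_jH)&\text{if }\tau>c_jH.\end{cases}$$
Then $h_j$ is nondecreasing, and $h_j(\tau)\ge G_j(\tau)$ for all $\tau\le3c_jH$.

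For each $j$ and each integer $\tau\in[-c_jH-1,c_jH]$, create $h_j(\tau+1)-h_j(\tau)$ points of *type* $j$ and *level* $\tau$. For every integer $\tau$, exactly $h_j(\tau)$ points of type $j$ then have level less than $\tau$. The total number of points is
$$n=\sum_jG_j(3c_jH)=O(J\Gamma c^2Q)\le2^{(1/m+4\gamma_0+o(1))\nu}.$$
Number the points $\iota=1,\dots,n$. Point $\iota$, of type $j$ and level $\tau$, is placed at
$$a=\Bigl(R+\frac\tau{c_j}+\frac{\iota\eta}{nc^2}\Bigr)\frac{v_j}{c_j}.\tag{4}$$

Two fractions $\tau/c_j$ are equal or differ by at least $1/c^2$. The points therefore have distinct norms, and so are distinct. Each of $J,K,c,H,Q$ is at most $n$, so all coordinates, the rate and the listed radii have $O(\log n)$ bits. The construction takes time $n\nu^{O(1)}+2^{o(\nu)}$, which is within the stated bound.

*Which points are covered.* Let $u$ be a unit vector, $t\ge R-2H$ and $\|x\|\le H$. Then $t-\langle u,x\rangle\ge R-3H\ge R/2$. Using $\sqrt{\alpha^2+s}\le\alpha+s/(2\alpha)$ for $\alpha>0$ and $s\ge0$, we get
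$$0\le\|tu-x\|-(t-\langle u,x\rangle)\le H^2/R=\eta/c.\tag{5}$$
Associate with $y=(x,\rho)$ the ball $(x,R+\rho)$. For $\|x\|\le H$ and the point (4), it follows that
$$\tau-\ell_j(y)\ \le\ c_j\bigl(\|a-x\|-R-\rho\bigr)\ \le\ \tau-\ell_j(y)+2\eta.$$
Thus a point of type $j$ and level $\tau$ is
$$\text{covered if }\tau<\ell_j(y)-2\eta,\qquad\text{not covered if }\tau\ge\ell_j(y).\tag{6}$$
Since $\sum_jv_j=0$, we also have
$$\sum_jK\bigl(\ell_j(y)+c_jH\bigr)=\lambda(\rho+H)=\lambda(R+\rho)+C.\tag{7}$$

*Upper bound.* Take $y$ from Lemma 10(i). Then $x\in S$, the radius $R+\rho$ is listed, and each $\ell_j(y)$ is an integer of absolute value at most $c_jH$. By (6), the ball covers exactly $h_j(\ell_j(y))=G_j(\ell_j(y))$ points of type $j$. Its coverage is therefore less than $n$, and by (7) it equals $\lambda(R+\rho)+C+P^*$. This proves the right inequality in (2) and the assertion on the list.

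*Lower bound.* Let $x\in S$, and suppose that the ball $(x,R+\rho)$ leaves some point $a$ uncovered. Then
$$R+\rho\le\|a\|+\|x\|\le R+H+1+\sigma Q\le R+2H.$$
Consequently
$$\ell_j(y)\le3c_jH\qquad\text{for all }j.\tag{8}$$
Put $\tau_j=\lceil\ell_j(y)-2\eta\rceil\le3c_jH$. By (6), all points of type $j$ and level less than $\tau_j$ are covered. There are $h_j(\tau_j)\ge G_j(\tau_j)$ of them. With (7) this gives
$$\operatorname{cov}(x,R+\rho)-\lambda(\rho+H)\ \ge\ K\sum_j\bigl(\tau_j-\ell_j(y)\bigr)+\sum_jg_j(\tau_j).\tag{9}$$

Every difference $\tau_j-\ell_j(y)$ is at least $-2\eta$. The negative ones thus contribute at least $-2\eta JK=-\frac12$ to the right side of (9). If some difference exceeds $\eta_0$, that side is at least $K\eta_0-\frac12=\Gamma-\frac12>P^*-\frac12$. Otherwise all differences have absolute value at most $\eta_0$, and Lemma 10(ii) shows that it is at least $P^*-\frac12$. By (7), this is the left inequality in (2). □

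## 7. Matching algorithms

### 7.1. Regions and networks

For planar regions the next theorem is due to Plastria and Carrizosa (1999). The usual lifting of balls to halfspaces proves it in all our cases. For networks it lowers their exponent from 3 to 2.

**Theorem 11.** *Under Assumption 1, the trade-off curve and one efficient ball for each of its pairs can be computed in time $O(n^m)$ for unit weights, and $O(n^m\log n)$ for arbitrary positive weights.*

**Proof.** Treat each simplex $\Delta$ of $S$ in turn. If it is a point, sort the distances from it. Otherwise put $z=r^2-\|x\|^2$, so that $a$ is covered exactly when
$$z>\|a\|^2-2\langle a,x\rangle.$$
In $\operatorname{aff}\Delta\times\mathbb R$, take the hyperplanes bounding these halfspaces, merging coincident ones and adding their weights. Add the vertical hyperplanes through the facets of $\Delta$. The incidence graph of an arrangement of $O(n)$ hyperplanes in fixed dimension $m'\ge2$ can be built in time $O(n^{m'})$, degeneracies included (Edelsbrunner et al., 1986, 1993). Here $m'\le m$.

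The coverages of the full-dimensional cells are found by a traversal, since crossing a facet adds or removes the weight of one hyperplane. The coverage of any other face is the minimum over its incident cells. Indeed, a small displacement loses no covered point, and a small generic displacement that is almost vertically downward gains none. These minima can be propagated down the incidence graph in linear time.

A ball centred in $\Delta$ that does not cover all of $A$ lies in a face that is bounded above in $z$. The closure of this face is a polyhedron whose only possible unbounded direction is downward. The convex function $z+\|x\|^2=r^2$ therefore attains its maximum on it at a vertex. That vertex has no smaller radius and no larger coverage.

It thus suffices to collect the $O(n^m)$ vertices with $x\in\Delta$ and $r^2\ge0$, over all $\Delta$, and to delete the dominated ones. This is done by bucketing on coverage for unit weights, and by sorting otherwise. □

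### 7.2. Arbitrary weights

With weights, the exponent $m$ is optimal for an elementary reason and without any hypothesis.

**Proposition 12.** *Under Assumption 1, for every integer $B\ge2$ there are $mB$ weighted points whose trade-off curve has at least $B^m$ pairs.*

**Proof.** Put the origin in the relative interior of an $(m-1)$-simplex of $S$, and let $F$ be its linear span. Take unit vectors $u_0,\dots,u_{m-1}\in F$ forming a regular simplex centred at the origin. For $0\le j<B$ let $a_{ij}=(R+jB^i)u_i$. Give this point weight $B^i$ if $j<B-1$, and weight $B^m$ if $j=B-1$.

Write each integer $W\in[0,B^m)$ as $\sum_ij_iB^i$ with $0\le j_i<B$. There is an $x_W\in F$ with $\langle u_i,x_W\rangle=j_iB^i-W/m$ for all $i$. Dilate $S$ so that it contains all $x_W$. Then, as in (5), take $R$ so large that
$$0\le\|a_{ij}-x\|-(R+jB^i-\langle u_i,x\rangle)<1/m\qquad\text{for all }x\in S.$$

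The ball $(x_W,R+W/m)$ covers no $a_{ij}$ with $j\ge j_i$, so its coverage is at most $W$. Conversely, a feasible ball of coverage at most $W$ has a first uncovered index $j'_i$ on each ray, and $\sum_ij'_iB^i\le W$. Averaging the distances to these $m$ points shows that its radius is less than $R+(W+1)/m$. The largest radius is thus different for each of the $B^m$ budgets $W$. □

## 8. Extensions and suggestions for further research

### 8.1. Attractive facilities

The attractive counterpart of the curve asks, for every $k$, for the smallest closed ball containing at least $k$ points. This is the parametric minquantile problem of Carrizosa and Plastria (1998). In the plane, $n$ calls of the $O(nk)$ algorithm of Har-Peled and Mazumdar (2005) solve its unconstrained version in $O(n^3)$ expected time.

**Theorem 13.** *Fix $d\ge2$ and $\varepsilon>0$. Under Hypothesis 2, the radii of the smallest $k$-enclosing balls of $n$ points in $\mathbb R^d$, for all $k=1,\dots,n$, cannot be computed in time $O(n^{d+1-\varepsilon})$.*

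**Proof.** Use the construction of Section 6 for a cube, so that $m=d+1$, but replace (4) by
$$a=\Bigl(R-\frac\tau{c_j}-\frac\eta c-\frac{\iota\eta}{nc^2}\Bigr)\frac{v_j}{c_j}.$$
For $x\in\mathbb R^d$ and $\rho\in\{0,\dots,Q-1\}$, let $\operatorname{miss}(y)$ count the points outside the closed ball with centre $-x$ and radius $R-\rho$.

The left inequality in (5) holds for every $x$. Hence a point of type $j$ and level $\tau<\ell_j(y)-2\eta$ is always missed. By the right inequality, a point with $\tau\ge\ell_j(y)$ is not missed if $\|x\|\le H$. These statements replace (6). As in Section 6, the quantity $\operatorname{miss}(y)-\lambda(\rho+H)$ equals $P^*$ at the point of Lemma 10(i), and is at least $P^*-\frac12$ whenever (8) holds.

Suppose that (8) fails. Each pair of opposite vectors of norm $c_j$ contributes $2Kc_j(\rho+H)$ to $\lambda(\rho+H)$. If both members satisfy (8), then at least $2Kc_j(\rho+H)-4\eta K$ points of their two types are missed. If one member violates (8), all points of its type are missed, and their number is at least $4Kc_jH\ge2Kc_j(\rho+H)+\Gamma$. Summing over the pairs gives $\operatorname{miss}(y)-\lambda(\rho+H)\ge\Gamma-\frac12$.

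The minimum of this quantity over all $x$ and $\rho$ therefore determines $P^*$. For each $\rho$, the least number of missed points can be read from the smallest enclosing radii. Conclude as in Corollary 5. □

### 8.2. Other distance measures

To model wind, Plastria and Carrizosa propose replacing disks by the sets $x+rG$, where $G$ is an open ellipse whose centre need not be the origin. For planar regions, the conditional cubic lower bound for the curve holds for every fixed $G$ that contains the origin and is a rational affine image of the unit disk.

To see this, apply a rational linear map so that $x+rG$ is the disk $(x+rs,r)$, with $\|s\|<1$. Normalise $S$ so that it contains $[-Q,2Q]^2$ and lies within distance $(\sigma-1)Q$ of the origin. Translate the points (4) by $Rs$. For a listed radius $R+\rho$, the site $x$ now covers what the disk $(x+\rho s,R+\rho)$ covered before. The centres $x+\rho s$ include $[0,Q]^2$ and have norm at most $\sigma Q$. So the minimal coverages at the listed radii determine $P^*$, as in Corollary 7. They can be read from the curve because $x+rG$ grows with $r$.

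Lemma 8 relies on the many rational points of a circle. We do not know whether the cubic bound holds for other smooth norms, such as the $\ell_4$ norm.

### 8.3. Remaining questions

Our results concern exponents. They leave open the question of Tamir, reported by Plastria and Carrizosa, of whether the logarithmic factor can be removed for arbitrary weights. It would also be valuable to base Corollary 6 on the satisfiability of general polynomial-size circuits, or on a geometric problem such as finding four coplanar points in space. Finally, our instances place the population on finely spaced rays far from the feasible region. It remains to find realistic conditions on the population under which the exact curve can be computed much faster.
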